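# Energy Mismatch in Finite-Precision Compressive Cryptosystems: The Asymptotic Secrecy–Distortion Trade-off

Claude

*Autonomous unpublished manuscript*

***Abstract*—One-time Gaussian compressed sensing reveals only the energy of a signal, but a normalized signal no longer has a fixed energy once it is quantized. We determine how far the resulting leakage can be reduced. We consider $K$-sparse unit signals quantized to $K$-sparse integer vectors of amplitude at most $A$, whose direction serves as the signal estimate. The sensing matrix is Gaussian with sufficient finite precision, $K$ and the number $m$ of measurements are fixed, and $A\to\infty$. Write the worst-case distinguishability as $\tau c_m/A$, where $c_m$ is an explicit constant. For $K\ge2$ and $0<\tau<1$, the least worst-case distortion of a deterministic quantizer is asymptotic to $\frac{1-\tau}{2\sqrt{1+\tau}}A^{-1/2}$. For $\tau>1$ it is $A^{-1+o(1)}$. For $K\ge6$ the mismatch can be removed entirely at the optimal distortion $(\frac12+o(1))A^{-1/2}$. This follows from an asymptotic formula for the covering radius of the integer points on each large sphere. Finally, with discrete Gaussian matrices, a randomized quantizer attains distortion $A^{-1+o(1)}$ with mismatch leakage $e^{-\Omega(A)}$.**

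***Index Terms*—Compressed sensing, compressive cryptosystem, energy mismatch, quantization, lower bounds, lattice points on spheres.**

## I. Introduction

### A. Motivation

Compressed Sensing (CS) with a fresh real Gaussian matrix is perfectly secret for signals of equal energy [2]. Testa, Bianchi and Magli [1] examined what remains of this property in finite precision. They found three sources of leakage: the discretization of the matrix, the greatest common divisor of the plaintext, and the energy mismatch created by quantizing a normalized signal to $N_x$ bits.

Modelling rounding errors as uniform noise, they bound the relative mismatch by roughly $2^{-N_x}$ with high probability [1, Lemma III.7]. It enters their secrecy bound as a term $\delta_M$ [1, Theorem III.8]. In their experiments this source exceeds the matrix effects by orders of magnitude, and a more precise matrix does not reduce it.

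A quantizer need not round to the nearest point, however. It can choose a more distant point with a more convenient energy. We ask how much secrecy this can buy, and at what distortion.

### B. Our contribution

Let $A=2^{N_x-1}-1$. All results concern the worst-case model of Section II, with fixed $K\ge2$ and $m$, and $A\to\infty$.

1. **The trade-off.** Deterministic quantizers have a sharp threshold at distinguishability $c_m/A$. At $\tau$ times the threshold, the optimal distortion is $A^{-1+o(1)}$ if $\tau>1$, and
$$\left(\frac{1-\tau}{2\sqrt{1+\tau}}+o(1)\right)A^{-1/2}\qquad\text{if }0<\tau<1 .$$
Thus a deterministic quantizer cannot improve on the order $2^{-N_x}$ without losing half of its bits of accuracy.

2. **Zero mismatch.** For $K\ge6$ we determine asymptotically the optimal distortion at each constant energy $E$. A suitable $E$ attains the endpoint $\tau=0$ of the curve. It removes both $\delta_M$ and the leakage of the greatest common divisor.

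3. **Randomization.** With discrete Gaussian matrices, private coins at the sender make the mismatch leakage doubly exponentially small in $N_x$, at distortion $A^{-1+o(1)}$.

### C. Relation to prior work

The study of CS secrecy began with [3]. Yu [4] bounded the distinguishability caused by a given energy mismatch. Hiding the energy behind a random gain was proposed in [5]. Our randomized quantizer uses that idea, with a gain distribution adapted to the lattice through positive quadrature in the manner of [12]. The Gaussian estimate in Lemma III.1 is a standard smoothing argument; compare [1], [11].

Constant-energy quantization amounts to covering a sphere of radius $R$ by its integer points. Empty caps of radius of order $\sqrt R$ were found by Wright [6]; see also Harman [7] and Bourgain, Sarnak and Rudnick [8]. Our converse adapts this repulsion phenomenon to shells.

Daemen [9] obtained upper bounds near the diagonal direction. The strongest published general result we know is due to Sardari [10, Corollary 1.9 and Theorem 1.8]. It places the covering radius between $c\sqrt R$ and $R^{1/2+\varepsilon}$ in dimension at least five.

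Like Sardari, we use a form of Kloosterman's circle method. We work below the scale $\sqrt R$, where nonzero frequencies enter the main term. In dimension at least six, this gives the leading constant for each individual sphere, with a power-saving error.

### D. Organization

Section II fixes the model, Section III states the results, and Section IV discusses their scope. Section V concludes. The longer proofs are in the Appendix.

## II. Background

### A. Signals and quantizers

Fix $K\ge2$ and $m\ge1$, and let $n\ge K$ be arbitrary. A *signal* is a $K$-sparse unit vector $x\in\mathbb R^n$. A *quantizer* $Q$ assigns to it a nonzero $K$-sparse *plaintext* $z\in\{-A,\dots,A\}^n$.

Write $\hat z=z/\|z\|$. A receiver who has recovered $z$ estimates $x$ by $\hat z$, so the distortion is
$$D(Q)=\sup_x\big\|x-\widehat{Q(x)}\big\|.$$
For a randomized quantizer, the supremum also runs over all outcomes of its coins. An integer vector is *primitive* if its entries have greatest common divisor one.

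### B. Security model and metrics

The ciphertext is $y=\Phi z$, where the secret $m\times n$ matrix $\Phi$ is used once. As in [1], its entries are i.i.d. and truncated to $[-k\sigma,k\sigma]$. They are either *quantized Gaussian*, meaning $\mathcal N(0,\sigma^2)$ rounded to the nearest integer, or *discrete Gaussian*, with mass proportional to $e^{-j^2/2\sigma^2}$ at $j\in\mathbb Z$.

Throughout, we assume
$$k\ge2\sqrt{\ln A},\qquad \sigma\ge k\sqrt K A. \tag{1}$$
This is possible with $N_x+2\log_2k+O(1)$ bits per entry.

The distinguishability $\theta(Q)$ is the supremum, over pairs of signals, of the total variation distance $\delta_{\rm TV}$ between their ciphertexts.

Let $\Psi$ be the distribution function of the norm of a standard Gaussian vector in $\mathbb R^m$, and set
$$c_m=\max_{u>0}u\Psi'(u)=\sqrt m\,\Psi'(\sqrt m)=\frac{2(m/2)^{m/2}e^{-m/2}}{\Gamma(m/2)}.$$
We write $g_\rho$ for the density of $\mathcal N(0,\rho^2I_m)$, $\{t\}$ for the fractional part, and $e(t)=e^{2\pi it}$. The notation $f\ll g$ means $f=O(g)$. Implied constants may depend on $K$, $m$ and other fixed parameters, but not on $n$, $k$, $\sigma$ or the signal.

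### C. Classical tools

We use the following results, together with Poisson summation and Minkowski's convex body theorem.

**(T1) Flatness** [14]. If a convex body in $\mathbb R^K$ has no integer point, then for some primitive $v$ the form $\langle v,\cdot\rangle$ varies by $O_K(1)$ on it.

**(T2) Gauss and Weil–Salié sums** [13]. Let $(c,q)=1$, and let a bar denote inversion modulo $q$. The sum $\sum_{z\bmod q}e((cz^2+\nu z)/q)$ has modulus at most $\sqrt{2q}$. For odd $q$ it equals $\epsilon_q(\frac cq)\sqrt q\,e(-\overline{4c}\,\nu^2/q)$, where $|\epsilon_q|=1$. For odd $q$, with $\chi$ trivial or the Jacobi symbol,
$$\sum_{c\bmod q,\ (c,q)=1}\chi(c)\,e\big((ac+b\bar c)/q\big)\ll q^{1/2+\varepsilon}(a,q)^{1/2}.$$

**(T3) Singular series** [15]. For $K\ge5$, the singular series for representing $E$ as a sum of $K$ squares is bounded below by a positive constant independent of $E$.

**(T4) Bernstein's inequality** [16]. A trigonometric polynomial $T$ of degree $N$ and period $\ell$ satisfies $\int_0^\ell|T'|\le(2\pi N/\ell)\int_0^\ell|T|$.

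## III. Main results

### A. Preliminaries

The first lemma relates secrecy to plaintext norms.

**Lemma III.1.** *Let $z,z'$ be plaintexts with norms $r\le r'$.*

*(i) We have*
$$\delta_{\rm TV}(\Phi z,\Phi z')\ge\Psi(\sqrt m\,r'/r)-\Psi(\sqrt m)-O(1/(kr')).$$
*This remains true if the measurements are re-quantized with a common step at most $A$.*

*(ii) If $z,z'$ are primitive, then $\delta_{\rm TV}(\Phi z,\Phi z')\le c_m\ln(r'/r)+O(1/(kA))$.*

*(iii) If $z$ is primitive and $\Phi$ is discrete Gaussian, then*
$$\sum_{y\in\mathbb Z^m}\big|P[\Phi z=y]-g_{\sigma r}(y)\big|\ll e^{-k^2/2}.$$

*Proof.* See Appendix, item 1. □

Primitivity can be arranged at negligible cost.

**Lemma III.2.** *Fix $0<\varepsilon\le1/5$. For large $A$ and every $z\in\mathbb Z^K$ with $A/3\le\|z\|\le A$, there is a primitive $z'\in\mathbb Z^K$ with $\|z'-z\|\le A^{2\varepsilon}$ and $\|z'\|=\|z\|+o(1)$, uniformly in $z$.*

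*Proof.* See Appendix, item 2. □

We also need one radius that suits many rational directions at once.

**Lemma III.3.** *Given $q_0$ and $\eta>0$, there is $C$ such that every interval of length $C$ contains a number $\xi$ with $\operatorname{dist}(\xi\sqrt q,2\mathbb Z)\le\eta$ for all integers $1\le q\le q_0$.*

*Proof.* The points $(\xi\sqrt q\bmod2)_{q\le q_0}$, for $\xi\in\mathbb R$, form a totally bounded set. Choose $\xi_1,\dots,\xi_J$ whose images form an $\eta$-net of it. For every real $t$, some $t-\xi_j$ has the required property. □

### B. Deterministic quantizers

**Theorem III.4.** *Let $K\ge2$, and let $\Phi$ be of either type and satisfy (1). Fix $\tau$ and let $A\to\infty$.*

*(a) If $0\le\tau<1$, deterministic quantizers with $\theta(Q)\le(\tau+o(1))c_m/A$ satisfy*
$$D(Q)\ge\left(\frac{1-\tau}{2\sqrt{1+\tau}}-o(1)\right)A^{-1/2}.$$
*This holds even if the measurements are re-quantized with a common step at most $A$.*

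*(b) If $0<\tau\le1$, there are deterministic quantizers with $\theta(Q)\le\tau c_m/A$ and*
$$D(Q)\le\left(\frac{1-\tau}{2\sqrt{1+\tau}}+o(1)\right)A^{-1/2}.$$

*(c) If $\tau>1$, the least distortion of a deterministic quantizer with $\theta(Q)\le\tau c_m/A$ is $A^{-1+o(1)}$.*

*Proof.* See Appendix, item 3. □

The parameter $\tau$ is essentially the thickness of the spherical shell containing the plaintexts. Near a coordinate axis, a shell thinner than one lattice step passes between consecutive lattice hyperplanes for a distance of order $\sqrt A$. Part (b) shows that the radius can be chosen so that no other direction is worse.

### C. Constant-energy quantizers

Let $K\ge6$, let $E$ be a positive integer, and put $R=\sqrt E$. Define
$$\mathcal S_E=\{z\in\mathbb Z^K:\|z\|^2=E\},\qquad D_E=\max_{\|x\|=1}\ \min_{z\in\mathcal S_E}\|x-\hat z\|.$$
Thus $RD_E$ is the covering radius of $\mathcal S_E$ on its sphere.

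For primitive $v$ and $a\in\mathbb Z$, a *ring* is a nonempty section $\{X:\|X\|=R,\ \langle v,X\rangle=a\}$. Its *depth* is $h=R-a/\|v\|$. All its points are at distance $\sqrt{2Rh}$ from the pole $R\hat v$.

If every entry of $v$ is odd, then $\langle v,z\rangle\equiv\|z\|^2\pmod2$. In that case we call $a$ and its ring *admissible* when $a\equiv E\pmod 2$, and we put $w_v=2/\|v\|$. For other $v$, every $a$ is admissible and $w_v=1/\|v\|$. In both cases $\mathcal S_E$ lies on the admissible rings, whose depths have spacing $w_v\le1$.

The next lemma shows that these rings are the only obstruction to covering.

**Lemma III.5.** *Let $K\ge6$ and let $E$ be large. Put $\lambda=R^{1/45}$, $L=\sqrt{R/\lambda}$ and $V=\lambda^7$. A point $X$ with $\|X\|=R$ is within $R^{0.49}$ of $\mathcal S_E$ in each of the following cases.*

*(a) Every primitive $v$ with $\|v\|\le2V$ satisfies $\|X-R\hat v\|>2V\sqrt R$.*

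*(b) The point $X$ lies on an admissible ring of a primitive $v$ with $\|v\|\le2V$, and $L\le\|X-R\hat v\|\le3V\sqrt R$.*

*Proof.* See Appendix, item 4. □

Let $b_v$ be the least depth of a ring of $v$ that meets $\mathcal S_E$. Let $\beta_v$ be the least depth of an admissible ring, so that
$$\beta_v=\begin{cases}w_v\{(\|v\|R-E)/2\}&\text{if all entries of }v\text{ are odd},\\ w_v\{\|v\|R\}&\text{otherwise.}\end{cases}$$
Finally, put
$$H(b,w)=\max\Big\{\sqrt b,\ \tfrac12\big(\sqrt{b+w}-\sqrt b\big)\Big\}.$$

**Theorem III.6.** *For fixed $K\ge6$ and all large $E$,*
$$D_E=\sqrt{\frac2R}\left(\max_{v\text{ primitive},\ \|v\|\le16}H(b_v,w_v)+O(R^{-1/100})\right).$$
*For these $v$ we have $b_v\in\{\beta_v,\beta_v+w_v\}$, and $b_v=\beta_v$ whenever $\beta_v\ge R^{-1/45}$.*

*Proof.* See Appendix, item 5. □

**Corollary III.6.1.** *Let $K\ge6$. There are deterministic quantizers whose outputs are primitive, have one common energy, and satisfy*
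$$D(Q)=\left(\tfrac12+o(1)\right)A^{-1/2}.$$
*With a discrete Gaussian matrix satisfying (1), they have $\theta(Q)\ll e^{-k^2/2}$ without re-quantization. The constant $1/2$ is optimal among all deterministic quantizers with $\theta(Q)=o(1/A)$.*

*Proof.* See Appendix, item 6. □

### D. Randomized quantizers

**Theorem III.7.** *Let $K\ge2$, and let $\Phi$ be discrete Gaussian and satisfy (1). There are an absolute constant $c>0$ and randomized quantizers with*
$$D(Q)\le A^{-1+o(1)},\qquad \theta(Q)\ll e^{-cA}+e^{-k^2/2}.$$
*The coins are private to the sender.*

*Proof.* See Appendix, item 7. □

## IV. Discussion

Nearest-integer rounding keeps the plaintext norms in an interval of length $\sqrt K$. By Theorem III.4, a deterministic quantizer can shorten this interval to $1+o(1)$ at little cost. Any fixed length below one raises the distortion to order $A^{-1/2}$. The signals responsible have one dominant coefficient and at most one other nonzero coefficient.

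The choice of energy matters. For the natural choice $E=A^2$, take $v=(1,1,1,1,0,\dots,0)$. Since $A$ is odd, the pole $Av/2$ is not an integer point, so $b_v\ge1/2$. Hence $D_E\ge A^{-1/2}$, which is twice the optimum.

The converse assumes, as in [1], that the plaintext is the quantized signal itself. Other encodings can avoid it. For example, a sender can equalize energies by appending four coordinates, using Lagrange's theorem, if the system accommodates sparsity $K+4$ and the receiver discards them.

Lemma III.5 is false for $K=5$. If $a=4^j$ and $E=a^2+a$, the ring $z_1=a$ has depth close to $1/2$ but contains only 24 integer points. We do not determine the constant-energy optimum for $K\le5$. We also make no claim about small $N_x$ or the computational cost of the quantizers.

## V. Conclusions

In the model of Section II, deterministic quantizers that retain nearly all their accuracy must leak at order $2^{-N_x}$. Theorem III.4 gives the asymptotic price of going below the threshold, and for $K\ge6$ its endpoint is attained with no mismatch at all. With private randomization and discrete Gaussian matrices, nearly full accuracy is compatible with doubly exponentially small mismatch leakage.

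## Appendix

### 1) Proof of Lemma III.1

Only $K$ columns act on a given plaintext. Removing their truncation changes its ciphertext law by $O(e^{-k^2/2})$. The two untruncated entry distributions are within $O(1/\sigma)$ of each other, since each is that close in $\ell_1$ to the Gaussian density sampled on $\mathbb Z$. By (1), both errors are $O(1/(kA))$.

(i) Outside an event of probability $O(1/(kA))$, we can therefore couple $\Phi z$ to within $O(A)$ of a vector with law $\mathcal N(0,\sigma^2r^2I_m)$. Re-quantization adds another displacement $O(A)$. The same holds for $z'$.

The test $\|y\|\le\sqrt m\,\sigma r'$ has advantage at least
$$\Psi\big((\sqrt m-\delta)r'/r\big)-\Psi(\sqrt m+\delta)-O(1/(kA)),$$
where $\delta\ll A/(\sigma r')\ll1/(kr')$. Now use $u\Psi'(u)\le c_m$ and $r'\le\sqrt KA$.

(iii) For $j\in\mathbb Z$, the solutions $\phi\in\mathbb Z^K$ of $\langle\phi,z\rangle=j$ form a translate of $\Lambda=\mathbb Z^K\cap z^\perp$, a lattice of covolume $r$. The dual $\Lambda^*$ is the projection of $\mathbb Z^K$ onto $z^\perp$. The projection of an integer vector $p$ has squared norm $(\|p\|^2r^2-\langle p,z\rangle^2)/r^2$, so distinct dual points are at least $1/r$ apart.

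Since $\sigma/r\ge k$, a packing estimate gives $\sum_{w\in\Lambda^*\setminus0}e^{-2\pi^2\sigma^2\|w\|^2}\ll e^{-k^2}$. Poisson summation yields
$$\sum_{\langle\phi,z\rangle=j}e^{-\|\phi\|^2/2\sigma^2}=\frac{(2\pi\sigma^2)^{(K-1)/2}}r\,e^{-j^2/2\sigma^2r^2}\big(1+O(e^{-k^2})\big).$$
The total mass on $\mathbb Z^K$ is $(2\pi\sigma^2)^{K/2}(1+O(e^{-k^2}))$. Divide, multiply over the rows, and restore the truncation.

(ii) By (iii) and the first paragraph, the distance is $\frac12\sum_y|g_{\sigma r}(y)-g_{\sigma r'}(y)|+O(1/(kA))$. Replacing the sum by an integral costs $O(1/\sigma)$. The optimal test between the two continuous laws is a ball. Their distance is thus $\Psi(ur'/r)-\Psi(u)$ for some $u$, which is at most $c_m\ln(r'/r)$. □

### 2) Proof of Lemma III.2

Minkowski's theorem gives a nonzero $u\in\mathbb Z^K$ with $|\langle u,\hat z\rangle|\le A^{-\varepsilon}$ and $\|u\|\ll A^\varepsilon$. We may take $u$ primitive. It is not parallel to $z$, so some $2\times2$ minor of $(z,u)$ has absolute value $g$ with $1\le g\ll A^2$.

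If a prime $p$ divides every entry of $z+ju$, then $p\mid g$. For each such prime, this happens for at most one class of $j$ modulo $p$.

Let $s$ be the number of distinct prime factors of $g$. By inclusion–exclusion, any $J$ consecutive values of $j$ give at least $J\varphi(g)/g-2^s$ primitive vectors. Both $g/\varphi(g)$ and $2^s$ are $A^{o(1)}$. Hence $z'=z+ju$ is primitive for some $0\le j\le A^{\varepsilon/4}$. Then $\|z'-z\|\le A^{2\varepsilon}$ and
$$\big|\|z'\|-\|z\|\big|\ll A^{-3\varepsilon/4}+A^{4\varepsilon-1}=o(1).\qquad\square$$

### 3) Proof of Theorem III.4

For $0\le t<1$, put
$$\gamma_t=\frac{1-t}{\sqrt{8(1+t)}},\qquad \alpha_t=\frac{(1+3t)^2}{8(1+t)}.$$
Direct calculation gives
$$\alpha_t-t=\gamma_t^2,\qquad \sqrt{\alpha_t+1-t}-\sqrt{\alpha_t}=2\gamma_t. \tag{2}$$
The constant in the theorem is $\sqrt2\gamma_\tau$.

*Part (a).* We may assume $D(Q)\le A^{-1/2}$. Let $r$ and $R$ be the smallest and largest output norms. An output not parallel to $e_1$ makes an angle with $e_1$ whose sine is at least $1/R$. A 2-sparse signal at angle $1/(2R)$ from $e_1$ therefore shows that
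$$D(Q)\gg1/R. \tag{3}$$
In particular $R\to\infty$. Lemma III.1(i) gives first $R/r\to1$, and then
$$\ln(R/r)\le(\tau+o(1))/A+o(1/R).$$
The first entry of $Q(e_1)$ is at most $A$, and its direction tends to $e_1$. Thus $R\le(1+o(1))A$, and consequently $R-r\le\tau+o(1)$.

Fix $t\in(\tau,1)$ and let $\alpha=\{R\}$. For large $A$, every output $z$ satisfies
$$h(z):=\|z\|-z_1\in[\alpha-t,\alpha]+\mathbb Z_{\ge0}.$$
Negative shifts are excluded because $h(z)\ge0$. Also,
$$\sqrt{R/2}\,\|\hat z-e_1\|=\sqrt{h(z)}\,\big(1+O(1/R)\big).$$

If $\alpha\ge\alpha_t$, then $h(z)\ge\gamma_t^2$ for every output, and we take $x=e_1$.

If $\alpha<\alpha_t$, then $\sqrt{h(z)}$ avoids the interval $(\sqrt\alpha,\sqrt{\alpha+1-t})$. By (2) and concavity, this interval has length at least $2\gamma_t$. We take a 2-sparse signal $x$ for which $\sqrt{R/2}\,\|x-e_1\|$ is its midpoint.

In either case, the triangle inequality gives $\|x-\hat z\|\ge\sqrt{2/R}\,(\gamma_t-o(1))$ for every output. Letting $t\downarrow\tau$ proves (a).

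*Part (b).* It suffices to treat $\tau<1$, since $\tau=1$ follows by letting $\tau\uparrow1$. For each signal we work in $K$ coordinates containing its support. Fix $0<\eta<\tau/4$. The radius $R=A-O(1)$ will be chosen below, independently of the signal.

Consider the cylinder
$$\{sx+u:\ R-2\tau/3\le s\le R-\tau/2,\ u\perp x,\ \|u\|\le\eta\sqrt R\}.$$
Its points have norms in $[R-\tau+\eta,R-\eta]$ and directions within $2\eta/\sqrt R$ of $x$. If it contains an integer point, we select that point.

Otherwise, (T1) gives a primitive $v$ with
$$\tau|\langle v,x\rangle|+\eta\sqrt R\,\|v-\langle v,x\rangle x\|\ll1.$$
After a change of sign, $\|v\|\le W$ and $\|x-\hat v\|\le W/\sqrt R$, where $W$ depends only on $K,\tau,\eta$.

Apply Lemma III.3 with $q_0=\lceil W^2\rceil$, and choose $R=\xi+\alpha_\tau\in[A-O(1),A]$. For every such $v$, one of the numbers $R-a/\|v\|$ with $a\in\mathbb Z$ is within $\eta$ of $\alpha_\tau$. Hence every element of
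$$\mathcal H=[\gamma_\tau^2+2\eta,\ \alpha_\tau-2\eta]+\|v\|^{-1}\mathbb Z_{\ge0}$$
has the form $h=R-s-a/\|v\|$, with $a\in\mathbb Z$ and $\eta\le s\le\tau-\eta$.

Each gap between components of $\mathcal H$ starts at or after $\alpha_\tau-2\eta$ and has length at most $1-\tau+4\eta$. By (2), every nonnegative number is within $\gamma_\tau+O_\tau(\eta)$ of some $\sqrt h$ with $h\in\mathcal H$. Choose such an $h$ for the number $\sqrt{R/2}\,\|x-\hat v\|$.

Take $Y$ with $\|Y\|=R-s$ and $\langle v,Y\rangle=a$, and with $\hat Y$ on a meridian from $\hat v$ through $x$. Since $\|\hat Y-\hat v\|^2=2h/(R-s)$,
$$\|\hat Y-x\|\le\sqrt{2/R}\,\big(\gamma_\tau+O_\tau(\eta)+o(1)\big).$$
The hyperplane $\langle v,\cdot\rangle=a$ contains an integer point $z$ within $O_W(1)$ of $Y$. The component of $Y$ orthogonal to $v$ has norm $O_W(\sqrt R)$, so $\|z\|=\|Y\|+O_W(R^{-1/2})$. We select this $z$.

In both cases, apply Lemma III.2 with $\varepsilon=1/5$. The resulting outputs are primitive and have norms in $[R-\tau+\eta/2,R]$. Their directions have moved by $o(A^{-1/2})$. Lemma III.1(ii) gives $\theta(Q)\le\tau c_m/A$ for large $A$. Letting $\eta\to0$ sufficiently slowly proves (b).

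*Part (c).* The lower bound follows from (3), since $R\le\sqrt KA$.

For the upper bound, let $\rho\in[A/2,A]$ and suppose that $x_1$ is an entry of largest modulus. Round $\rho x_i$ toward zero to obtain $z_i$ for $i\ne1$, and set
$$z_1=\operatorname{sgn}(x_1)\Big\lfloor\Big(\rho^2-\sum_{i\ne1}z_i^2\Big)^{1/2}\Big\rfloor.$$
Then $\rho-1<\|z\|\le\rho$. Since $|x_1|\ge K^{-1/2}$, we also have $\|z-\rho x\|\ll1$. Lemma III.2, with $\varepsilon\to0$ slowly, gives a primitive $z(\rho)$ with
$$\rho-1-o(1)\le\|z(\rho)\|\le\rho+o(1),\qquad \big\|\widehat{z(\rho)}-x\big\|\le A^{-1+o(1)}. \tag{4}$$
Take $\rho=A-1$ and apply Lemma III.1(ii). □

### 4) Proof of Lemma III.5

Write $X=Rx$ and define
$$\omega(u)=e^{-\pi\|u-X\|^2/L^2},\qquad N=\sum_{z\in\mathcal S_E}\omega(z),\qquad M=L^{K-1}.$$
Here $L=R^{22/45}$ and $22/45<0.49$. If the conclusion failed, $N$ would be smaller than every fixed negative power of $R$. It therefore suffices to prove
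$$RN\gg M/\ln R. \tag{5}$$

*Step 1: Farey dissection.* Put
$$I_t(\xi)=\int_{\mathbb R^K}\omega(u)\,e\Big(\frac{t(\|u\|^2-E)}{2R}-\langle\xi,u\rangle\Big)du,\qquad T=\sqrt{\lambda^2+t^2}.$$
Evaluation of this Gaussian integral gives
$$|I_t(\xi)|=(R/T)^{K/2}\exp\big(-\pi R\lambda\|\xi-tx\|^2/T^2\big). \tag{6}$$

Detect the equation $\|z\|^2=E$ by integration over $\mathbb R/\mathbb Z$. Use the Farey dissection of order $\lfloor L\rfloor$, and write points of the arc around $c/q$ as $c/q+t/(2R)$.

For given $q,t$, let $C(q,t)$ be the set of reduced residues $c$ whose arc contains this point. By the standard description of Farey neighbors [13, Ch. 20], it is defined by requiring $\bar c$ to lie in an interval modulo $q$. It contains all reduced residues if $|t|\le R/(q\lfloor L\rfloor)$, and it is empty if $|t|>2R/(q\lfloor L\rfloor)$.

Poisson summation gives
$$2RN=\sum_{q\le L}q^{-K}\int\sum_{\nu\in\mathbb Z^K}S_q(\nu;t)I_t(\nu/q)\,dt, \tag{7}$$
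where
$$S_q(\nu;t)=\sum_{c\in C(q,t)}\ \sum_{z\bmod q}e\Big(\frac{c(\|z\|^2-E)+\langle\nu,z\rangle}q\Big).$$
Let $S_q(\nu)$ denote the corresponding sum over all reduced residues $c$.

*Step 2: Exponential sums.* Write $q=q_1q_2$, with $q_1$ odd and $q_2$ a power of two. Expand the interval condition on $\bar c$ in additive characters, at a cost $O(\ln2q)$, and factor the sum by the Chinese remainder theorem.

By (T2), the odd factor is $\ll q_1^{(K+1)/2+\varepsilon}(E,q_1)^{1/2}$. The even factor, summed trivially over $c$, is $\ll q_2^{K/2+1}$. Since $K\ge6$, both the complete and the incomplete sums satisfy
$$q^{1-K}|S_q|\ll\kappa_q:=q^{-17/12}\big(q_2(E,q_1)\big)^{1/2}. \tag{8}$$

The Euler factor of $\sum_q q^{1/3}\kappa_q$ at a prime $p\mid2E$ is at most $\sum_{j\ge0}p^{-7j/12}\le4$. The product of the other factors is at most $\zeta(13/12)$. Thus
$$\sum_q q^{1/3}\kappa_q\ll R^\varepsilon. \tag{9}$$

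*Step 3: Integrals.* In case (a) put $v=0$, and in case (b) use the given $v$. We claim that, for $T_0\ge\lambda$,
$$\int_{T\ge T_0}\sum_\nu|I_t(\nu/q)|\,dt\ll qM\lambda^2/T_0 \tag{10}$$
in each of two ranges:

- $q\le L$, $|t|\le2R/(q\lfloor L\rfloor)$ and $\nu\in\mathbb Z^K$;
- $q$ and $t$ are unrestricted, and $\nu\in\mathbb Zv$.

On a dyadic block $T_1\le T\le2T_1$, (6) is at most
$$(R/T_1)^{K/2}e^{-\|\nu-qtx\|^2/\eta^2},\qquad \eta=2qT_1/\sqrt{R\lambda}.$$
In the first range, $\eta\ll1$. We keep a coordinate where $|x_i|\ge K^{-1/2}$ and bound the sums over the other coordinates by $O(1)$. In the second range we project onto $\hat v$, or onto that coordinate if $v=0$.

In every case, what remains is bounded by $\sum_{j\in\mathbb Z}e^{-(jb-qtx')^2/\eta^2}$, with $b\ge1$ and $1\ll x'\le1$. This function of $t$ has integral $O(\eta/q)$ over a period, and the block meets $O(qT_1)$ periods. The block therefore contributes
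$$\ll(R/T_1)^{K/2}\eta T_1\ll qM\lambda(\lambda/T_1)^{K/2-2}\le qM\lambda^2/T_1.$$
Summing over the blocks proves (10).

*Step 4: Reduction to one line of frequencies.* By (8)–(10), the terms of (7) with $q>\lambda^4$ or $T>\lambda^3$ contribute
$$\ll MR^\varepsilon(\lambda^{-1/3}+\lambda^{-1})\ll M\lambda^{-1/4}.$$
In the remaining terms $qT\le V$, and the sums over $c$ are complete. By (6), frequencies with $\|\nu-qtx\|>V/\sqrt R$ contribute at most $R^{O(1)}e^{-\lambda}$.

Any other nonzero frequency has $\|\nu\|\le2V$, and its angle with $x$ has sine at most $V/\sqrt R$. In case (a) no such frequency exists. In case (b), every $2\times2$ minor of $(\nu,v)$ is an integer of size $O(V^3/\sqrt R)=o(1)$. The minors vanish, so $\nu\in\mathbb Zv$.

We may thus restrict to $\nu\in\mathbb Zv$. Using the second range of (10) to restore all $q$ and $t$, we obtain the absolutely convergent expansion
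$$2RN=\sum_{q\ge1}\sum_{\nu\in\mathbb Zv}q^{-K}S_q(\nu)J(\nu/q)+O(M\lambda^{-1/4}). \tag{11}$$
Here, by Fourier inversion,
$$J(\xi)=\int_{\mathbb R}I_t(\xi)\,dt=\int_{\|u\|=R}\omega(u)e(-\langle\xi,u\rangle)\,dS(u),$$
where $dS$ is surface measure.

In case (a), the main term of (11) is $J(0)$ times the singular series in (T3). Since $J(0)\gg M$, this proves (5). From now on we assume (b).

*Step 5: Summation along the line.* Let $f$ be the density of the image of $\omega\,dS$ under $u\mapsto\langle v,u\rangle$. It is nonnegative, continuous and compactly supported. Its Fourier transform at $s$ is $J(sv)$. Poisson summation gives
$$\sum_{l\in\mathbb Z}J\big((l+b/q)v\big)=\sum_{a\in\mathbb Z}f(a)e(-ab/q).$$
The main term of (11) therefore equals $\sum_{a\in\mathbb Z}f(a)\mathfrak S(a)$, where
$$\mathfrak S(a)=\sum_{q\ge1}B_q,\qquad B_q=q^{-K}\sum_{b\bmod q}S_q(bv)e(-ab/q).$$
The coefficients $B_q$ are multiplicative and are $O(\kappa_q)$.

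The sum defining $B_{p^j}$ runs over pairs $(c,b)$ with $p\nmid c$. Pairs with $p\mid c$ and $p\nmid b$ may be added, because their sums over $z$ vanish. To see this, shift $z$ by $p^{j-1}e_i$, where $p\nmid v_i$.

Orthogonality now gives $\mathfrak S(a)=\prod_p\mu_p$, with
$$\mu_p=\lim_{j\to\infty}p^{-j(K-2)}\#\{z\bmod p^j:\ \|z\|^2\equiv E,\ \langle v,z\rangle\equiv a\}.$$
In particular, $\mathfrak S(a)\ge0$ for every $a$.

*Step 6: Local densities.* For odd $p$, (T2) gives $|B_{p^j}|\le(1-1/p)p^{-j}$, so $\mu_p\ge1-1/p$. For $p\nmid2E$, (8) also gives $\mu_p=1+O(p^{-17/12})$. Hence
$$\prod_{p>2}\mu_p\gg\varphi(E)/E\gg1/\ln R.$$

Now let $p=2$ and let $a$ be admissible. We first find $z_0\in\{0,1\}^K$ such that
$$\|z_0\|^2\equiv E\pmod4,\qquad\langle v,z_0\rangle\equiv a\pmod2,\qquad z_0\notin\operatorname{span}_{\mathbb F_2}\{\mathbf1,v\}. \tag{12}$$
If all entries of $v$ are odd, any vector of the appropriate weight in $\{1,2,3,4\}$ works.

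Otherwise, select six coordinates on which $v$ has $s$ odd entries, with $1\le s\le5$. Place $i$ ones at these odd positions, $j$ ones at the selected even positions, and zeros elsewhere. We must realize any prescribed pair $(i\bmod2,\ i+j\bmod4)$ without using a corner of $[0,s]\times[0,6-s]$. The following choices do so.

| $s$ | Pairs $(i,j)$ |
|---|---|
| 1 | $\{0,1\}\times\{1,2,3,4\}$ |
| 2 | $\{1\}\times\{0,1,2,3\}$ and $\{0,2\}\times\{1,2\}$ |
| 3 | $\{1,2\}\times\{0,1,2,3\}$ |
| 4 | $\{1,3\}\times\{0,1\}$, $\{2\}\times\{0,1,2\}$ and $(0,1)$ |
| 5 | $\{1,2,3,4\}\times\{0,1\}$ |

For $z=z_0+2u$, the conditions $\|z\|^2\equiv E\pmod8$ and $\langle v,z\rangle\equiv a\pmod4$ prescribe $\langle z_0+\mathbf1,u\rangle$ and $\langle v,u\rangle$ modulo 2. These forms are independent by (12), so a solution exists.

Suppose next that $l\ge2$, $z\equiv z_0\pmod 2$, $\|z\|^2\equiv E\pmod{2^{l+1}}$ and $\langle v,z\rangle\equiv a\pmod{2^l}$. Lifting to $z+2^lu$ prescribes the independent forms $\langle z_0,u\rangle$ and $\langle v,u\rangle$ modulo 2. There are thus $2^{K-2}$ lifts at every stage, and $\mu_2\ge4^{2-K}$.

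We conclude that $\mathfrak S(a)\gg1/\ln R$, uniformly in $v$ and admissible $a$.

*Step 7: The real density.* Let $\psi_0\ge L/R$ be the angle between $X$ and $v$. Consider a ring at polar angle $\psi\in[\psi_0,\psi_0+L/R]$. It has radius $\gg L$ and passes within $L$ of $X$, so the integral of $\omega$ over it is $\gg L^{K-2}$. The gradient of $\langle v,\cdot\rangle$ along the sphere has norm $\|v\|\sin\psi\le2\|v\|\psi_0$. By the coarea formula,
$$f(a)\gg L^{K-2}/(\|v\|\psi_0).$$

The corresponding values $a=\|v\|R\cos\psi$ fill an interval of length $\gg\|v\|\psi_0L$. One endpoint is an admissible integer, by (b). The number of admissible integers in the interval is therefore at least half its length, even if the interval is short.

Thus $\sum_{a\text{ admissible}}f(a)\gg M$. Together with (11) and Steps 5 and 6, this proves (5). □

### 5) Proof of Theorem III.6

Let $H_*$ be the maximum in the statement. For each primitive $v$, the distances from $R\hat v$ to points of $\mathcal S_E$ belong to the set
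$$\Big\{\sqrt{2R(b_v+jw_v)}:\ j\ge0\Big\}. \tag{13}$$

Suppose $\|v\|\le16$. Consecutive rings of bounded depth are then $\gg\sqrt R$ apart. By Lemma III.5(b), every admissible ring with depth in $[1/\lambda,2]$ contains an integer point. This proves the assertions about $b_v$.

For the lower bound, take either the pole or a point whose distance from the pole is midway between the first two numbers in (13). The triangle inequality gives $RD_E\ge\sqrt{2R}\,H_*$. Also, (2) with $t=0$ gives
$$H_*\ge H(b_{e_1},1)\ge1/\sqrt8.$$

For the upper bound, Lemma III.5(a) leaves only points $X$ within $2V\sqrt R$ of a pole $R\hat v$ with $\|v\|\le2V$. We move $X$ along its meridian. Within $3V\sqrt R$ of the pole, the distance moved is $1+O(V^2/R)$ times the change in distance from the pole.

If $\|v\|>16$, then $w_v<1/8$. Move to the first admissible ring whose distance from the pole is at least $\max\{L,\|X-R\hat v\|\}$. This changes the distance from the pole by at most
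$$L+\sqrt{2Rw_v}\le L+\sqrt{2R}\,H_*,$$
and Lemma III.5(b) applies at the new point.

If $\|v\|\le16$, move to the nearest ring in (13). The gaps in (13) decrease, so the change is at most $\sqrt{2R}\,H(b_v,w_v)$. If this ring is at least $L$ from the pole, Lemma III.5(b) applies. Otherwise it is the ring of depth $b_v$, which contains an integer point and has diameter at most $2L$.

In all cases, $\operatorname{dist}(X,\mathcal S_E)\le\sqrt{2R}\,H_*+O(R^{0.49})$. □

### 6) Proof of Corollary III.6.1

Fix a small $\eta>0$. Apply Lemma III.3 with $q_0=256$ to choose $R_0=\xi+1/8\in[A-O_\eta(1),A-1]$.

There is an even squarefree $E$ with $|\sqrt E-R_0|\le\eta$. Indeed, the permitted values of $E/2$ include $J\asymp\eta A$ consecutive odd integers. The number of them divisible by the square of a prime is at most
$$\sum_{3\le p\le A}(J/p^2+1)\le J/4+o(A)<J.$$

For each primitive $v$ with $\|v\|\le16$, some even $a$ gives a ring of depth $b'$ with $|b'-1/8|\le2\eta$. This ring is admissible because $E$ is even. It is occupied by item 5, so $b_v\le b'$.

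If $b_v=b'$, then $H(b_v,w_v)\le H(b',1)$. Otherwise $b_v+w_v\le b'$, and $H(b_v,w_v)\le\sqrt{b'}$. Both bounds equal $1/\sqrt8+O(\eta)$. Theorem III.6, with $\eta\to0$ slowly, gives $D_E\le(\frac12+o(1))A^{-1/2}$.

Quantize $x$ to a point of $\mathcal S_E$ nearest to $\sqrt E\,x$, using $K$ coordinates that contain its support. All outputs are primitive, since $E$ is squarefree. Lemma III.1(iii) gives the secrecy bound, and Theorem III.4(a) with $\tau=0$ gives optimality. □

### 7) Proof of Theorem III.7

Fix $x$. Let $z_j$ run over the vectors (4) for integers $\rho\in[A/2+2,A-1]$, and put $s_j=\ln\|z_j\|$. These nodes lie in $[\ln(A/2),\ln A]$. Let $\ell=\ln2$ be the length of this interval and $s_*$ its midpoint. On the circle $\mathbb R/\ell\mathbb Z$, the gaps between nodes are at most $C_0/A$, with $C_0$ absolute.

Let $T$ be a real trigonometric polynomial of period $\ell$ and degree at most $c_1A$, and suppose $T(s_j)\ge0$ for all $j$. On each gap, its negative part $T_-$ is bounded by the integral of $|T'|$ over that gap. For a small absolute $c_1>0$, (T4) gives
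$$\int_0^\ell T_-\le\frac{C_0}A\int_0^\ell|T'|\le\frac12\int_0^\ell|T|.$$
Hence $\int_0^\ell T\ge0$. By Farkas' lemma, there are weights $p_j\ge0$ such that
$$\sum_jp_jT(s_j)=\int_0^\ell T \tag{14}$$
for every trigonometric polynomial of this period and degree. In particular, $\sum_jp_j=\ell$.

Put $G(s)=e^{-c_1A(s-s_*)^2}$. The quantizer outputs $z_j$ with probability proportional to $p_jG(s_j)$. The distortion bound follows from (4).

For $B\subseteq\mathbb Z^m$, define
$$F_B(s)=G(s)\sum_{y\in B}g_{\sigma e^s}(y).$$
This function does not depend on $x$. It is analytic on $|\operatorname{Im}s|\le\pi/8$, where
$$\sum_y|g_{\sigma e^s}(y)|\ll1+|\sigma e^s|^{-m}\ll e^{m|\operatorname{Re}s-s_*|}.$$
Shifting the contour shows that the $l$th Fourier coefficient of its $\ell$-periodization is $O(e^{c_1A-3|l|})$. On the interval containing the nodes, the periodization differs from $F_B$ by $O(e^{-c_1A/9})$, since $\ell^2/4>1/9$.

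Truncating the Fourier series at degree $c_1A$ and applying (14), we obtain, uniformly in $B$,
$$\sum_jp_jF_B(s_j)=\int_{\mathbb R}F_B+O(e^{-c_1A/9}).$$
The same argument applies to $G$, whose integral has order $A^{-1/2}$. By Lemma III.1(iii),
$$P[\Phi Q(x)\in B]=\frac{\int_{\mathbb R}F_B}{\int_{\mathbb R}G}+O\big(e^{-c_1A/10}+e^{-k^2/2}\big).$$
The main term is independent of $x$, which proves the theorem. □

## References

[1] M. Testa, T. Bianchi, and E. Magli, "Secrecy analysis of finite-precision compressive cryptosystems," *IEEE Trans. Inf. Forensics Security*, vol. 15, pp. 1–13, 2020.

[2] T. Bianchi, V. Bioglio, and E. Magli, "Analysis of one-time random projections for privacy preserving compressed sensing," *IEEE Trans. Inf. Forensics Security*, vol. 11, no. 2, pp. 313–327, 2016.

[3] Y. Rachlin and D. Baron, "The secrecy of compressed sensing measurements," in *Proc. 46th Allerton Conf.*, 2008, pp. 813–817.

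[4] N. Y. Yu, "Indistinguishability and energy sensitivity of Gaussian and Bernoulli compressed encryption," *IEEE Trans. Inf. Forensics Security*, vol. 13, no. 7, pp. 1722–1735, 2018.

[5] M. Testa, T. Bianchi, and E. Magli, "Energy obfuscation for compressive encryption and processing," in *Proc. IEEE WIFS*, 2017.

[6] E. M. Wright, "The representation of a number as a sum of four 'almost equal' squares," *Quart. J. Math.*, vol. 8, 1937.

[7] G. Harman, "Approximation of real matrices by integral matrices," *J. Number Theory*, vol. 34, no. 1, pp. 63–81, 1990.

[8] J. Bourgain, P. Sarnak, and Z. Rudnick, "Local statistics of lattice points on the sphere," arXiv:1204.0134.

[9] D. Daemen, "Localized solutions in Waring's problem: the lower bound," *Acta Arith.*, vol. 142, 2010.

[10] N. T. Sardari, "Optimal strong approximation for quadratic forms," *Duke Math. J.*, vol. 168, 2019; arXiv:1510.00462.

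[11] D. Micciancio and C. Peikert, "Hardness of SIS and LWE with small parameters," in *Proc. CRYPTO*, 2013.

[12] H. N. Mhaskar, F. J. Narcowich, and J. D. Ward, "Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature," *Math. Comp.*, vol. 70, 2001.

[13] H. Iwaniec and E. Kowalski, *Analytic Number Theory*. American Mathematical Society, 2004.

[14] A. Barvinok, *A Course in Convexity*. American Mathematical Society, 2002.

[15] R. C. Vaughan, *The Hardy–Littlewood Method*, 2nd ed. Cambridge University Press, 1997.

[16] A. Zygmund, *Trigonometric Series*, 3rd ed. Cambridge University Press, 2002.
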